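# When reviews entrench bias: A sharp dichotomy for discrimination by Bayesian employers

Claude

*Autonomous unpublished manuscript*

## Abstract

Reviews are widely expected to remove discrimination that stems from wrong beliefs. Monachou and Ashlagi confirmed this for employers who follow a naive averaging rule, and left open the case of Bayesian employers who see the numbers of good and bad reviews. We show that in this case one inequality decides the outcome. If a worker known to be high-skilled would be rated at least as well as one known to be low-skilled, every bias washes out. This holds for all log-concave demand curves. Otherwise, for instance under strictly log-convex demand, arbitrarily small biases can cause a fixed amount of discrimination after arbitrarily many reviews.

We describe this second regime through an explicit bias threshold, which is zero for constant-elasticity demand with uniform review noise. When the threshold is zero, a worker's rating under a common prior converges to a function of that prior and not of his skill. Above the threshold, discrimination is almost surely permanent, with a lower bound that does not depend on the size of the bias. A small group of biased employers becomes certain that every minority worker is low-skilled. Finally, matching minority workers with fewer biased employers can reduce their long-run employment.

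## 1 Introduction

Online platforms rely on reviews to replace beliefs about social groups with information about individuals. Field evidence shows that reviews can reduce discrimination [7], and in standard learning models a wrong prior about a group is eventually forgotten [12].

Monachou and Ashlagi [13] study this question in a labor market where some employers underestimate the skill of minority workers. Their employers average the reviews with a prior. The belief gap then decays like $1/n$ in the number $n$ of reviews, and all beliefs converge to a limit that depends only on skill [13, Lemma 1 and Theorem 2]. In their Appendix E.2 they describe Bayesian employers who see the same review counts and are unaware of other employer types, and they leave the comparison with naive employers open. We carry out this comparison for one of the two specifications they propose, in which employers have a flat prior on a worker's age. Bayesian employers can do far worse than naive ones.

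The reason is selection. A worker with a poor reputation is hired only by employers who particularly want him, and they tend to leave good reviews. We call a market *inverted* if this effect is so strong that a worker known to be low-skilled would be rated above one known to be high-skilled. In such a market, a high-skilled worker who pulls ahead is recognized and then slowed down by less enthusiastic employers. A low-skilled worker who falls behind is sped up. The prior then governs the rate at which both collect good reviews, and a more pessimistic employer expects a *higher* rate. The record he sees falls short of his expectation by an amount linear in $n$, which he reads as conclusive evidence of low skill.

We prove four results.

1. In an inverted market, the ratings of both skill levels are confined to an explicit band determined by the prior. For constant-elasticity demand and uniform noise, the band is a single point (Theorem 1).
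2. If the market is not inverted, every bias washes out. In every inverted market, some arbitrarily small biases produce a belief gap of fixed size at arbitrarily large $n$ (Theorem 2).
3. Once the bands of the two employer types are disjoint, the belief gap is permanent for every mix of employers, with a lower bound independent of the bias (Theorem 3).
4. The loss of jobs can be linear in time, and the worst exposure to biased employers can be an intermediate one (Theorem 4).

Beliefs solve a nonlinear recursion on a growing state space, and they are not a martingale because the order of reviews is forgotten. We do not solve this recursion. We instead bound the review process by a binomial one, and prove that any record that is surprisingly good or bad makes a Bayesian employer nearly certain.

**Related literature.** The closest work on learning is Acemoglu et al. [1]; see also [3, 10]. They identify the selection effect and give separation conditions for Bayesian learning from summary statistics under a common, correct prior. In our setting their strict separation is the inequality $a>b$ of Section 2. Learning under that condition, and the possibility of failure without separation, are their findings. To our knowledge, the prior-determined ratings that arise when learning fails, and the resulting amplification of bias, are new.

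Frick et al. [8] show that slightly misperceiving the distribution of other agents' preferences can destroy social learning about a continuous state. Bohren and Hauser [4] characterize entrenched disagreement when the whole history is observed, and show that learning there is robust to small misspecifications. Bohren et al. [5] study how biased priors shape the dynamics of discrimination. In our model the state is binary, and the fragility in Theorem 2 needs no misperception of other agents.

Other models obtain lasting discrimination from unequal sampling of competing workers [2, 11], or from multiple equilibria with changing skills and binary ratings [6]; see the survey [14]. In particular, Bardhi et al. [2] show that small prior differences can spiral. Here skill is fixed, beliefs are uniquely determined, workers do not compete, and every worker receives informative reviews at a rate bounded away from zero. That selection can flatter the data of a disfavored group is known from, for example, [15].

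## 2 Model

**Hiring and reviews.** We follow [13]. A worker has a fixed hidden skill $Q\in\{H,L\}$, and we write $s_Q=\mathbf 1_{\{Q=H\}}$. In each period he meets a new employer, whose utility from hiring him is $A+s_Q+P$. She observes $A$ before deciding and $P$ afterwards. These terms are independent of each other and across periods, and we normalize $\mathbb E P=0$. An employer who assigns probability $q$ to $Q=H$ hires if $A+q\ge0$. After hiring she leaves a review with probability $\eta>0$. The review is good if her utility is nonnegative.

**Assumption 1.** *$A$ has a continuous positive density on an open interval containing $[-1,0]$, and $P$ has one on an open interval containing $[-1,1]$.*

Define
$$p(q)=\mathbb P(A+q\ge0),\qquad g_Q(q)=\mathbb P(A+q\ge0,\ A+s_Q+P\ge0),\qquad v_Q=g_Q/p .$$
Thus $v_Q(q)$ is the probability that a review is good. It is strictly decreasing in $q$, and $v_H>v_L$ (Lemma A.1). Let $\lambda=\max_{Q,q}|v_Q'(q)|$.

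**Bayesian beliefs.** Employers see the worker's social group, his number $n$ of reviews and his number $X_n$ of good reviews. His *rating* is $X_n/n$. Employers have a flat prior on his age. If all of them have prior $\pi\in(0,1)$ on $Q=H$, Bayes' rule gives (Appendix A.2)
$$q_n^\pi(x)=\frac{\pi h_n(x)}{\pi h_n(x)+(1-\pi)l_n(x)},\qquad h_n(x)=\mathbb P^\pi_H(X_n=x),\quad l_n(x)=\mathbb P^\pi_L(X_n=x).\tag{1}$$
Under $\mathbb P_Q^\pi$, the chain starts at $X_0=0$ and moves from $X_n=x$ to $x+1$ with probability $v_Q(q^\pi_n(x))$. Otherwise it stays at $x$.

**Social bias.** A share $q_0\in(0,1)$ of each social group is high-skilled. Employers of type $N$ use the prior $q_0$ for everyone. Employers of type $D$ use $q_0$ for majority workers and $\beta q_0$ for minority workers, where $\beta\in(0,1)$. Each employer believes that the others share her priors; Appendix E relaxes this. We measure the bias by the odds ratio
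$$R=\frac{q_0/(1-q_0)}{\beta q_0/(1-\beta q_0)}>1 .$$

Each employer whom a minority worker meets is independently of type $D$ with probability $\alpha\in[0,1]$, which we call his *exposure*. The two types hold beliefs $q_n^N=q_n^{q_0}(X_n)$ and $q_n^D=q_n^{\beta q_0}(X_n)$ about him. His next review is good with probability
$$V_Q(q_n^N,q_n^D)=\frac{(1-\alpha)g_Q(q_n^N)+\alpha g_Q(q_n^D)}{(1-\alpha)p(q_n^N)+\alpha p(q_n^D)} .\tag{2}$$
This is a weighted average of $v_Q(q^N_n)$ and $v_Q(q^D_n)$. A majority worker's reviews follow $\mathbb P_Q^{q_0}$.

**Discrimination.** The *belief gap* is $\Delta_n=q_n^N-q_n^D$. It compares a $D$ employer's beliefs about a majority worker and a minority worker with identical reviews. The *hiring gap* is $d(Q,K)=W^{\rm maj}_Q(K)-W_Q^{\alpha}(K)$. Its two terms are the expected numbers of hires of a majority and a minority worker of skill $Q$ in their first $K$ periods.

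**Inverted markets.** Let
$$a=v_H(1),\qquad b=v_L(0)$$
be the ratings of the two skill levels under full information. The market is *inverted* if $a<b$. If the demand curve $z\mapsto\mathbb P(A\ge z)$ is log-concave, the market is not inverted. If it is strictly log-convex on $[-1,\infty)$, the market is inverted (Lemma A.1).

Let $\rho^-$ and $\rho^+$ be the infimum and supremum over $q\in(0,1)$ of
$$\rho(q)=\frac{(v_H(q)-a)/(1-q)}{(b-v_L(q))/q}.$$
They are positive and finite. In an inverted market, set
$$\Lambda=\frac{\rho^+}{\rho^-},\qquad c^\pm(\pi)=\frac{\pi a+\rho^\pm(1-\pi)b}{\pi+\rho^\pm(1-\pi)} .\tag{3}$$
Then $a<c^-(\pi)\le c^+(\pi)<b$, and both functions strictly decrease in $\pi$. Direct calculation gives
$$c^+(q_0)<c^-(\beta q_0)\iff R>\Lambda .\tag{4}$$
When $\Lambda=1$, every bias satisfies (4), and we write $c=c^\pm$.

**Example 1 (constant elasticity).** Let $A$ be a shifted Pareto variable of index $e>1$ satisfying Assumption 1, so that demand has constant price elasticity $e$. To keep supports bounded, replace its tail above $1$ by a bounded one with the same mass and mean. Then $\mathbb E(A\mid A\ge -q)$ is affine in $q$ with slope $-e/(e-1)$. If $P$ is uniform on a wide enough interval, $v_H$ and $v_L$ are parallel lines and $a<b$. Hence $\rho\equiv1$, $\Lambda=1$ and $c(\pi)=\pi a+(1-\pi)b$.

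For a numerical instance, let $\mathbb P(A\ge z)=0.64/(2+z)^2$ on $[-1.2,1]$, with the remaining mass uniform on $[1,7]$. Let $P$ be uniform on $[-10,10]$ and $q_0=1/2$. Then
$$p(q)=\frac{0.64}{(2-q)^2},\qquad v_Q(q)=0.6+0.05s_Q-0.1q,\qquad c(\pi)=0.6-0.05\pi .$$

## 3 Effects of social bias

### 3.1 Ratings measure the prior

We begin with employers who share one prior. This case describes majority workers. It also describes what each employer type expects to see for minority workers.

**Theorem 1.** *Consider an inverted market with common prior $\pi$. There are $C,\delta>0$ such that the following hold for all $n\ge1$ and $\varepsilon>0$.*

*(i) For both skill levels,*
$$\mathbb P_Q^\pi\big(X_n/n\notin[c^-(\pi)-\varepsilon,\ c^+(\pi)+\varepsilon]\big)\le Ce^{-2\varepsilon^2n}.$$

*(ii) If $x/n\ge c^+(\pi)+\varepsilon$, then $1-q_n^\pi(x)\le Cn^2e^{-\delta\varepsilon^2n}$. If $x/n\le c^-(\pi)-\varepsilon$, then $q_n^\pi(x)\le Cn^2e^{-\delta\varepsilon^2n}$.*

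*(iii) If $\Lambda=1$, then $X_n/n\to c=c(\pi)$ almost surely for both skill levels, and*
$$0\le\frac1n\sum_{t<n}\big(\mathbb E^\pi_HX_t-\mathbb E^\pi_LX_t\big)\le\frac{c(1-c)(b-a)}{2(c-a)(b-c)} .$$

In the numerical instance, the last bound is below $10$. Averaged over a career of any length, high skill is worth fewer than ten extra good reviews in expectation. A lower prior is worth a number of extra good reviews that grows linearly.

### 3.2 When bias washes out

**Theorem 2.** *Let $\mathrm{err}_n=(1-\alpha)|q_n^N-s_Q|+\alpha|q_n^D-s_Q|$ for a minority worker of skill $Q$.*

*(i) If $a>b$, then for all $q_0,\beta,\alpha,Q$, both $\mathbb E|q_n^N-s_Q|$ and $\mathbb E|q_n^D-s_Q|$ decay exponentially, and $\sup_K|d(Q,K)|<\infty$.*

*(ii) If $a=b$, then for all $q_0,\beta,\alpha,Q$, we have $\frac1n\sum_{t<n}\mathrm{err}_t\to0$ almost surely, and $d(Q,K)=o(K)$.*

*(iii) If $a<b$, there are $\kappa>0$ and a compact interval $I\subset(0,1)$ with the following property. For every $\varepsilon>0$ there are $q_0\in I$ and $\beta\in(1-\varepsilon,1)$ such that, for $\alpha=1$ and $Q=H$,*
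$$\limsup_{n\to\infty}\ \mathbb E\max\{\Delta_n,0\}\ge\kappa .$$

In part (iii) all employers are alike, so they are right about one another. The statement is conditional on skill, so it also applies when $\beta q_0$ is the true share of high-skilled minority workers. Fully rational employers with correct priors can therefore turn an arbitrarily small difference between groups into a fixed difference in treatment.

### 3.3 Permanent amplification

For the rest of Section 3 and in Section 4, the market is inverted and $R>\Lambda$. Write
$$r_N=c^+(q_0),\qquad r_D=c^-(\beta q_0),\qquad m_Q(\alpha)=V_Q(1,0).$$
By (4), $r_N<r_D$. The number $m_Q(\alpha)$ is the rating of a worker whom $N$ employers take to be high-skilled and $D$ employers take to be low-skilled. Some finer statements use the condition
$$\mathbb P(P+s_Q\ge0)\le a .\tag{M}$$
It says that a marginal employer is no more likely to be satisfied than the average employer of a known high-skilled worker. It always holds for $Q=L$. It also holds for $Q=H$ in the numerical instance.

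**Theorem 3.** *Consider a minority worker of either skill level.*

*(i) For every exposure $\alpha$, almost surely $q_n^D\to0$ or $q_n^N\to1$, and*
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\Delta_t\ \ge\ \frac{\min\{b-r_N,\ r_N-a\}}{\lambda}>0 .\tag{5}$$
*This bound depends on neither $\beta$ nor $\alpha$.*

*(ii) If $\alpha\le p(0)(r_N-a)$, then $q_n^D\to0$ almost surely, even when $Q=H$.*

*(iii) Assume (M). Almost surely, $q_n^D\to0$ if $m_Q(\alpha)<r_D$, and $q_n^N\to1$ if $m_Q(\alpha)>r_N$. If $\Lambda=1$, the rating converges almost surely to the median of $r_N$, $m_Q(\alpha)$ and $r_D$.*

In the numerical instance, the right side of (5) equals $1/4$ for every $\beta<1$. Also $m_H(4/7)=r_N$. So whenever at most four employers in seven are biased, however slightly, they become certain that every minority worker is low-skilled. Under the naive rule of [13], the belief gap in the same market is $O(1/n)$.

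## 4 Policy design: Directed matching

The directed matching policy of [13] helps minority workers by lowering their exposure to $D$ employers. We now examine how employment depends on exposure when employers are Bayesian.

The function $m_Q$ increases continuously from $v_Q(1)\le a$ to $v_Q(0)\ge b$. For $r\in(a,b)$, let $\alpha_Q(r)\in(0,1)$ be the solution of $m_Q(\alpha)=r$. Let $\bar p(\alpha)=(1-\alpha)p(1)+\alpha p(0)$.

**Theorem 4.** *Assume (M). There is $u_0>0$, depending only on $\eta$ and the laws of $A$ and $P$, such that the following hold with $u(\pi)=u_0\pi(1-\pi)$.*

*(i) For every exposure $\alpha\in[\alpha_Q(r_N)-u(q_0)/2,\ \alpha_Q(r_N)]$,*
$$\liminf_{K\to\infty}d(Q,K)/K\ge u(q_0)/2 .$$
*Neither the interval nor the bound depends on $\beta$.*

*(ii) Let $\Lambda=1$ and $\alpha^*=\alpha_Q(r_D)$. Then $W_Q^{\alpha^*}(K)/K\to\bar p(\alpha^*)$, whereas*
$$\liminf_{K\to\infty}\frac{W^\alpha_Q(K)}K\ge\bar p(\alpha^*)\quad\text{for all }\alpha,\qquad\liminf_{K\to\infty}\frac{W^1_Q(K)}K\ge\bar p(\alpha^*)+u(\beta q_0).$$

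By part (ii), an interior exposure minimizes long-run minority employment. A minority worker gets strictly more jobs if he meets only biased employers than if the platform redirects a share $1-\alpha^*$ of his meetings to unbiased ones. The unbiased employers hire him readily, and their marginal hires lower his review record. The remaining biased employers attribute the shortfall to his skill.

## 5 Conclusion

With Bayesian employers, review counts remove every prior bias exactly when the market is not inverted. In inverted markets they can amplify bias, and partial protection from biased employers can do harm.

These results have limits. They are asymptotic, and our bounds need more reviews to take effect as the bias shrinks. They assume that employers cannot infer a worker's past hiring rate, so we do not treat the variant of [13] in which age is observed. Employers also never revise their model, even after seeing records that it makes very unlikely. Finally, for $1<R\le\Lambda$ we prove only the existence statement of Theorem 2(iii). We do not know whether every such bias is amplified.

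## Appendix

Appendix A establishes basic properties of the market and derives (1). Appendices B and C prove the results of Sections 3 and 4. Appendix D contains a drift lemma, and Appendix E treats employers who know about one another. Constants $C,\delta>0$ may depend on the model parameters and change from line to line. They never depend on $n$, $x$ or $K$.

## A The market

### A.1 Review probabilities

Let $S(z)=\mathbb P(P+z\ge0)$, so that $v_Q(q)=\mathbb E(S(A+s_Q)\mid A\ge-q)$.

**Lemma A.1.** *On $[0,1]$, the functions $p$ and $v_Q$ are continuously differentiable and satisfy*
$$p>0,\quad p'>0,\quad g_Q'(q)=p'(q)S(s_Q-q),\quad v_Q'<0,\quad 0<v_L<v_H<1 .$$
*Also $S(0)<a$. Log-concave demand implies $a\ge b$, and strictly log-convex demand on $[-1,\infty)$ implies $a<b$.*

*Proof.* The statements about $p$ and $g_Q$ follow by differentiating their defining integrals. On a neighborhood of $[-1,1]$, the function $S$ is strictly increasing with values in $(0,1)$, and $A$ has mass just above $-q$. Hence $0<v_L<v_H<1$ and $v_Q(q)>S(s_Q-q)$. This gives $S(0)<a$ and $v_Q'=(p'/p)(S(s_Q-q)-v_Q)<0$.

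Let $O_z$ have the law of $A-z$ given $A\ge z$. Then $a=\mathbb ES(O_{-1})$ and $b=\mathbb ES(O_0)$. For $t>0$, the probability $\mathbb P(O_z\ge t)=\mathbb P(A\ge z+t)/\mathbb P(A\ge z)$ is nonincreasing in $z$ under log-concavity. It is strictly increasing under strict log-convexity. The last claim follows. $\square$

### A.2 Beliefs

Suppose that employers hold belief $q$ in state $(n,x)$. A worker who reaches this state stays there for $1/(\eta p(q))$ periods in expectation, whatever his skill. Hence
$$\sum_{k\ge1}\mathbb P(\text{the state at age }k\text{ is }(n,x)\mid Q)=\frac{\mathbb P(X_n=x\mid Q)}{\eta p(q)} .$$
Under a flat prior on age, the left side is the likelihood of the observed state. The denominator cancels in Bayes' rule, which gives (1). The laws of $X_n$ determine $q^\pi_n$, which determines the laws of $X_{n+1}$. So beliefs are unique, and they lie in $(0,1)$ for $0\le x\le n$.

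The same computation shows that (1) is the exact steady-state share of high-skilled workers in state $(n,x)$ when workers arrive at a constant rate and leave after a fixed number of reviews.

### A.3 Symmetry

Exchange $H$ with $L$, good reviews with bad reviews, and $q$ with $1-q$. Recursion (1) keeps its form, with prior $1-\pi$ and review probabilities $1-v_L(1-q)$ and $1-v_H(1-q)$. The pair $(a,b)$ becomes $(1-b,1-a)$, and $\rho^\pm$ becomes $1/\rho^\mp$. We use this symmetry to deduce statements about lower tails from statements about upper tails.

## B Proofs from Section 3

In Lemmas B.1–B.3 we fix a common prior $\pi$ and omit it from the notation. The market need not be inverted. If $a\ge b$, we set $c^+=a$ and $c^-=b$.

For integers $x$, let $T_n^Q(x)=\mathbb P_Q(X_n\ge x)$. By Lemma A.1 and compactness, we can fix $\gamma>1$ such that $v_L\le v_H^\gamma$ and $1-v_H\le(1-v_L)^\gamma$ on $[0,1]$. The first lemma adapts a classical inequality for increasing events [9, Theorem 2.38].

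**Lemma B.1.** *For all $n$ and $x$, $T_n^L(x)\le T_n^H(x)^\gamma$. In particular, $X_n$ is stochastically larger under $\mathbb P_H$ than under $\mathbb P_L$.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial, and in the step to $n+1$ only $1\le x\le n+1$ needs proof. Put $y=T_n^H(x)$, $z=T_n^H(x-1)\ge y$ and $v=v_H(q_n(x-1))$. Then $T^H_{n+1}(x)=(1-v)y+vz$. The corresponding identity for $L$, the induction hypothesis and $v_L\le v_H^\gamma$ give
$$T^L_{n+1}(x)\le(1-v^\gamma)y^\gamma+v^\gamma z^\gamma .$$
Increments of the convex function $t\mapsto t^\gamma$ are increasing, so
$$(vz+(1-v)y)^\gamma-(vz)^\gamma\ge(vy+(1-v)y)^\gamma-(vy)^\gamma=(1-v^\gamma)y^\gamma .$$
Combining the two displays completes the induction. $\square$

**Lemma B.2.** *For both $Q$ and all $\varepsilon>0$, each of $\mathbb P_Q(X_n\ge(c^++\varepsilon)n)$ and $\mathbb P_Q(X_n\le(c^--\varepsilon)n)$ is at most $Ce^{-2\varepsilon^2n}$.*

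*Proof.* Let $w=\pi/(\pi+\rho^+(1-\pi))$. The definition of $\rho^+$ gives $q(v_H(q)-a)\le\rho^+(1-q)(b-v_L(q))$. At $q=q_n(x)$, by (1), this reads
$$wh_n(x)v_H(q)+(1-w)l_n(x)v_L(q)\le wh_n(x)\,a+(1-w)l_n(x)\,b .\tag{B.1}$$
For $\theta\ge0$, let $M_n^Q=\mathbb E_Qe^{\theta X_n}$ and $M_n=wM_n^H+(1-w)M_n^L$. By (B.1),
$$M_{n+1}\le M_n+(e^\theta-1)\big(waM_n^H+(1-w)bM_n^L\big).$$
The last bracket is at most $c^+M_n$. This is clear if $a\ge b$. If $a<b$, then $c^+=wa+(1-w)b$, and $c^+M_n$ exceeds the bracket by
$$w(1-w)(b-a)(M_n^H-M_n^L),$$
which is nonnegative by Lemma B.1.

Therefore $M_n\le(1+c^+(e^\theta-1))^n$, which is the moment generating function of $\mathrm{Bin}(n,c^+)$. The Chernoff–Hoeffding bound gives the upper tail with $C=1/\min\{w,1-w\}$. The lower tail follows by symmetry. $\square$

Beliefs depend on point probabilities, whereas the two lemmas above control only tails. We do not know that $q_n$ is monotone or that $h_n$ is unimodal. To pass from tails to points, we view the high-skilled chain as a Bernoulli($a$) walk with additional upward steps, which occur with probabilities
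$$J_t(y)=h_t(y)\big(v_H(q_t(y))-a\big).$$
By (1),
$$0\le J_t(y)\le\lambda h_t(y)(1-q_t(y))\le\lambda\,\frac{1-\pi}{\pi}\,l_t(y).\tag{B.2}$$
Thus additional steps are rare wherever low-skilled workers are rare.

**Lemma B.3.** *For $n\ge1$ and $0\le x\le n$,*
$$1-q_n(x)\le Cn^2\,\mathbb P_H(X_n\ge x)^{\gamma-1},\qquad q_n(x)\le Cn^2\,\mathbb P_L(X_n\le x)^{\gamma-1}.$$

*Proof.* By symmetry it suffices to prove the first inequality. Write $T=T_n^H(x)$, and let $f_m$ be the probability mass function of $\mathrm{Bin}(m,a)$. Let $\tau=\inf_{m\ge1}\mathbb P(\mathrm{Bin}(m,a)\ge ma)$, which is positive by the central limit theorem. Since $v_H\ge a$, the steps of $X$ under $\mathbb P_H$ dominate independent Bernoulli($a$) variables. If $x<an$, then $T\ge\tau$ and the claim holds for large $C$. So assume $x\ge an$.

The tails satisfy
$$T^H_{t+1}(z)=(1-a)T^H_t(z)+aT^H_t(z-1)+J_t(z-1).$$
Iterating, and writing $m=n-1-t$ and $j=x-1-y$, we obtain
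$$T=\sum_{i\ge x}f_n(i)+\sum_{t<n}\sum_yJ_t(y)f_m(j).\tag{B.3}$$
Subtracting the same identity at $x+1$ gives
$$h_n(x)=f_n(x)+\sum_{t<n}\sum_yJ_t(y)\big(f_m(j)-f_m(j+1)\big).\tag{B.4}$$

We compare (B.3) and (B.4) term by term. Since $x\ge an>0$, the function $f_n$ is nonincreasing on $\{x,\dots,n\}$, and so $f_n(x)\ge\frac1n\sum_{i\ge x}f_n(i)$. If $(m+1)a\le j\le m$, then
$$f_m(j)-f_m(j+1)=f_m(j)\,\frac{j+1-(m+1)a}{(j+1)(1-a)}\ge\frac{f_m(j)}n .$$
Terms with $j>m$ vanish. The remaining terms have $j<(m+1)a$, that is, $y\ge y_t:=x-\lceil(n-t)a\rceil$. For them we use the trivial bound $f_m(j)-f_m(j+1)\ge f_m(j)/n-1$. By (B.2) and Lemma B.1,
$$h_n(x)\ge\frac Tn-\sum_{t<n}\sum_{y\ge y_t}J_t(y)\ge\frac Tn-C\sum_{t<n}T_t^H(y_t)^\gamma .$$
From $X_t\ge y_t$, the chain reaches $X_n\ge x$ with probability at least $\tau$. Hence $T_t^H(y_t)\le T/\tau$, and
$$h_n(x)\ge T/n-C_1nT^\gamma$$
for a constant $C_1$.

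If $2C_1n^2T^{\gamma-1}\ge1$, the claim is trivial. Otherwise $h_n(x)\ge T/(2n)$. Since $l_n(x)\le T_n^L(x)\le T^\gamma$, we conclude that
$$1-q_n(x)\le\frac{1-\pi}{\pi}\,\frac{l_n(x)}{h_n(x)}\le\frac{1-\pi}{\pi}\,2nT^{\gamma-1}.\qquad\square$$

**Proof of Theorem 1.** Part (i) is Lemma B.2. Part (ii) follows from Lemmas B.2 and B.3, with $\delta=2(\gamma-1)$. This argument also proves (ii) when $a\ge b$, with $c^+=a$ and $c^-=b$.

In part (iii), convergence follows from (i) and the Borel–Cantelli lemma. Let $D_t=\mathbb E_HX_t-\mathbb E_LX_t$, which is nonnegative by Lemma B.1. When $\Lambda=1$, (B.1) is an equality. Under the mixture $w\mathbb P_H+(1-w)\mathbb P_L$, the step $X_{t+1}-X_t$ therefore has mean $c$. Its covariance with $X_t$ is
$$w(a-c)\mathbb E_HX_t+(1-w)(b-c)\mathbb E_LX_t=-w(1-w)(b-a)D_t .$$
Consequently,
$$0\le\operatorname{Var}X_n=nc(1-c)-2w(1-w)(b-a)\sum_{t<n}D_t .$$
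Substituting $w=(b-c)/(b-a)$ gives the bound. $\square$

**Proof of Theorem 2.** We first reduce the statements about hiring to statements about beliefs. In any state, the expected wait for the next review is at most $1/(\eta p(0))$. Since $p$ is Lipschitz,
$$|W_Q^\alpha(K)-Kp(s_Q)|\le C\sum_{n<K}\mathbb E\,\mathrm{err}_n .$$
Also $W^{\rm maj}_Q=W^0_Q$. So in (i) and (ii) it suffices to control beliefs. We treat $Q=H$. The arguments use only that (2) is a weighted average with weights at least $(1-\alpha)p(0)$ and $\alpha p(0)$, so the case $Q=L$ is symmetric.

*(i)* Fix a common prior $\pi$ and let $\delta_1=(a-b)^2/2$. Since $v_H\ge a$ and $v_L\le b$, Hoeffding's inequality gives
$$\mathbb P_H\big(X_t\le\tfrac{a+b}2t\big)\le e^{-\delta_1t},\qquad\mathbb P_L\big(X_t\ge\tfrac{a+b}2t\big)\le e^{-\delta_1t}.$$
By (B.2), $\sum_yJ_t(y)\le Ce^{-\delta_1t}$. From any time $m$ on, we can therefore couple the steps under $\mathbb P_H$ with independent Bernoulli($a$) steps, with failure probability at most $Ce^{-\delta_1m}$. Thus
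$$h_n(x)\ge\min_{0\le y\le m}f_{n-m}(x-y)-Ce^{-\delta_1m}.$$

Take a small $\varepsilon>0$, let $m=\lfloor\varepsilon n\rfloor$, and suppose $|x-an|\le\varepsilon n$. Then $|x-y-a(n-m)|\le2\varepsilon n$. The standard entropy bound for binomial probabilities implies
$$f_N(j)\ge\frac1{N+1}\exp\Big(-\frac{(j-aN)^2}{Na(1-a)}\Big),\qquad0\le j\le N .$$
So the minimum above is at least $(n+1)^{-1}\exp(-8\varepsilon^2n/(a(1-a)))$. Choose $\varepsilon$ so small that also $8\varepsilon<\delta_1a(1-a)$ and $\varepsilon<(a-b)/2$. For large $n$ we then have $h_n(x)\ge e^{-\delta_1\varepsilon n}$ and $l_n(x)\le e^{-\delta_1n}$.

For $x>(a+\varepsilon)n$ we use the extension of Theorem 1(ii) noted above. Together these bounds give
$$1-q_n^\pi(x)\le Ce^{-\delta n}\qquad\text{for all }x\ge(a-\varepsilon)n .$$
Apply this with $\pi=q_0$ and $\pi=\beta q_0$. In the actual market $V_H\ge a$, so the event $X_n<(a-\varepsilon)n$ has exponentially small probability. The claim follows.

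*(ii)* Fix $r>a$. On $x\ge rn$ both beliefs tend to $1$ uniformly, so $V_H$ tends to $a$ there. Lemma D.1 gives $\limsup X_n/n\le r$, and hence $\limsup X_n/n\le a$. By Lemma A.1, $V_H(q_n^N,q_n^D)\ge a+\delta\,\mathrm{err}_n$. The claim follows from (D.1).

*(iii)* Let $\bar c(\pi)$ be the infimum of all $r$ for which $\mathbb P_H^\pi(X_n\ge rn)$ decays exponentially. By Lemma B.2, $c^-(\pi)\le\bar c(\pi)\le c^+(\pi)$. Fix $I=[\pi_1,\pi_2]$ whose endpoints have odds ratio above $\Lambda$. By (4), $\bar c(\pi_1)>\bar c(\pi_2)$. Every partition of $I$ therefore has adjacent points $\pi'<\pi$ with $\bar c(\pi')>\bar c(\pi)$. Choose the partition so fine that $\pi'/\pi>1-\varepsilon$, and set $q_0=\pi$ and $\beta=\pi'/\pi$.

With $\alpha=1$, the worker's reviews follow $\mathbb P_H^{\pi'}$. Below, $h_n$, $J_n$ and $T_n^H$ refer to the prior $\pi'$. Fix $r\in(\bar c(\pi),\bar c(\pi'))$ and any $\zeta>\limsup_n\mathbb E\max\{\Delta_n,0\}$. We bound $\zeta$ from below.

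By Lemma B.3, $q_n^\pi(x)\to1$ uniformly on $x\ge rn$. Hence, for large $n$,
$$\sum_{x\ge rn}h_n(x)\big(1-q_n^{\pi'}(x)\big)\le\zeta .$$
Let $C_2=(1-\pi_1)/\pi_1$. By (B.2) and Lemma B.1, every integer $y\ge rn$ satisfies
$$\sum_{x\ge y}J_n(x)\le\lambda\min\{\zeta,\ C_2T_n^H(y)^\gamma\}\le\xi\,T_n^H(y),\qquad\xi:=\lambda\zeta^{1-1/\gamma}C_2^{1/\gamma}.\tag{B.5}$$

For $\theta>0$, let $Z_n=\mathbb E_H^{\pi'}e^{\theta(X_n-rn)}$. The function $e^{\theta(x-rn)}\mathbf 1_{\{x\ge rn\}}$ is a nonnegative combination of the indicators $\mathbf 1_{\{x\ge y\}}$ with $y\ge rn$. So (B.5) gives $\sum_xJ_n(x)e^{\theta(x-rn)}\le\xi Z_n+1$, where the last term covers $x<rn$. For large $n$ it follows that
$$Z_{n+1}\le e^{-\theta r}\big(1+(a+\xi)(e^\theta-1)\big)Z_n+e^\theta .$$
If $a+\xi<r$, the coefficient of $Z_n$ is below $1$ for small $\theta$, so $Z_n$ is bounded. Markov's inequality then gives $\bar c(\pi')\le r$, a contradiction. Therefore $\xi\ge r-a\ge c^-(\pi_2)-a$, which means
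$$\zeta\ge\kappa:=\Big(\frac{c^-(\pi_2)-a}{\lambda C_2^{1/\gamma}}\Big)^{\gamma/(\gamma-1)}>0 .$$
This constant does not depend on $\varepsilon$. $\square$

**Proof of Theorem 3.** Write $m=m_Q(\alpha)$, and let $V_n(x)$ be the probability (2) in state $(n,x)$. By Theorem 1(ii), uniformly in $x$,
$$q_n^{q_0}(x)\to1\ \text{ on }x\ge rn\ \text{ if }r>r_N,\qquad q_n^{\beta q_0}(x)\to0\ \text{ on }x\le rn\ \text{ if }r<r_D.\tag{B.6}$$
For $r\in(a,b)$, let $\varphi_r=g_Q-rp$. Then $V_Q(q,q')-r$ has the sign of $(1-\alpha)\varphi_r(q)+\alpha\varphi_r(q')$. As a function of $p$, $\varphi_r$ has derivative $S(s_Q-q)-r$, so it is concave. Since $\varphi_r(0)>0>\varphi_r(1)$, it is smallest at $q=1$. Under (M) it is strictly decreasing.

*(i)* We claim that, almost surely,
$$\limsup X_n/n\le r_N\qquad\text{or}\qquad\liminf X_n/n>r_N.\tag{B.7}$$
Suppose first that $m\le r_N$. For $r_N<r<r'<r_D$, (B.6) shows that $V_n(x)\to m<r$ uniformly on $rn\le x\le r'n$. Applying Lemma D.1 along a sequence $r\downarrow r_N$ gives (B.7).

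Suppose next that $m>r_N$, and take $r\in(r_N,\min\{m,r_D\})$. Uniformly on $x\le rn$,
$$(1-\alpha)\varphi_r(q_n^{q_0}(x))+\alpha\varphi_r(q_n^{\beta q_0}(x))\ge(1-\alpha)\varphi_r(1)+\alpha\varphi_r(0)-o(1).$$
The right side is eventually positive because $m>r$. Lemma D.1 gives
$$\liminf X_n/n\ge\min\{m,r_D\}>r_N,\tag{B.8}$$
which again proves (B.7).

In the first case of (B.7), $q_n^D\to0$ by (B.6). Moreover,
$$V_n(X_n)\ge b-\lambda\max\{q_n^N,q_n^D\}\ge b-\lambda\Delta_n-o(1).$$
By (D.1), the lower limit of the averages of $\Delta_t$ is at least $(b-r_N)/\lambda$. In the second case, $q_n^N\to1$ and
$$V_n(X_n)\le a+\lambda\max\{1-q_n^N,1-q_n^D\}\le a+\lambda\Delta_n+o(1).$$
The lower limit is then at least $(r_N-a)/\lambda$.

*(ii)* The weight of $v_Q(q_n^D)$ in (2) is at most $\alpha/p(0)$. Hence
$$V_Q(q_n^N,q_n^D)\le v_Q(q_n^N)+\alpha/p(0).\tag{B.9}$$
For $r>r_N$, this gives $V_n(x)\le a+\alpha/p(0)+o(1)\le r_N+o(1)$ on $x\ge rn$. By Lemma D.1, $\limsup X_n/n\le r_N$, so $q_n^D\to0$.

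*(iii)* If $m>r_N$, then $q_n^N\to1$ by (B.8). If $m<r_D$, take $r\in(\max\{m,r_N\},r_D)$. Since $\varphi_r$ is decreasing, uniformly on $x\ge rn$,
$$(1-\alpha)\varphi_r(q_n^{q_0}(x))+\alpha\varphi_r(q_n^{\beta q_0}(x))\le(1-\alpha)\varphi_r(1)+\alpha\varphi_r(0)+o(1).$$
The right side is eventually negative. Therefore
$$\limsup X_n/n\le\max\{m,r_N\}<r_D,\tag{B.10}$$
and $q_n^D\to0$.

For $r>c^+(\beta q_0)$, both beliefs tend to $1$ on $x\ge rn$, so $V_n\to v_Q(1)\le a$ there. For $r<c^-(q_0)$, both tend to $0$ on $x\le rn$, so $V_n\to v_Q(0)\ge b$ there. For every $\alpha$, Lemma D.1 thus gives
$$c^-(q_0)\le\liminf X_n/n\le\limsup X_n/n\le c^+(\beta q_0).\tag{B.11}$$
When $\Lambda=1$, the outer terms are $r_N$ and $r_D$. Then (B.8), (B.10) and (B.11) identify the limit as the median. $\square$

## C Proofs from Section 4

The first lemma shows that employers with a common prior remain uncertain. The second shows that, at a given rating, a worker is hired more often when employers are uncertain than when they are polarized.

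**Lemma C.1.** *In an inverted market with common prior $\pi$, let $q_t=q_t^\pi(X_t)$. For both $Q$ and all $n\ge1$,*
$$\frac1n\sum_{t<n}\mathbb E_Q^\pi[q_t(1-q_t)]\ge\pi(1-\pi)\frac{(b-a)^2}{\lambda^2}.$$

*Proof.* Let $\mathbb E=\pi\mathbb E_H+(1-\pi)\mathbb E_L$ and $U_t=\mathbb E[q_t(1-q_t)]$. By (1), $\mathbb E_H(1-q_t)=U_t/\pi$ and $\mathbb E_Lq_t=U_t/(1-\pi)$. By Lemma B.1,
$$0\le\mathbb E_HX_n-\mathbb E_LX_n\le\sum_{t<n}\big(a-b+\lambda\mathbb E_H(1-q_t)+\lambda\mathbb E_Lq_t\big).$$
Therefore
$$\frac1n\sum_{t<n}U_t\ge\frac{\pi(1-\pi)(b-a)}\lambda.\tag{C.1}$$
By the Cauchy–Schwarz inequality, $\mathbb E_H[q_t(1-q_t)]=\mathbb E[q_t^2(1-q_t)]/\pi\ge U_t^2/(\pi(1-\pi))$. The same bound holds for $L$. Jensen's inequality and (C.1) complete the proof. $\square$

For a function $f$ on $[0,1]$, let $\nu_Kf$ be the average of $(1-\alpha)f(q^N)+\alpha f(q^D)$ over the worker's first $K$ periods, using the beliefs at the start of each period. Thus $W^\alpha_Q(K)/K=\mathbb E\,\nu_Kp$.

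By the martingale strong law, the numbers of reviews and of good reviews after $K$ periods are $\eta K\nu_Kp+o(K)$ and $\eta K\nu_Kg_Q+o(K)$. Since $\nu_Kp\ge p(0)$, almost surely
$$\text{the rating after }K\text{ periods}=\frac{\nu_Kg_Q}{\nu_Kp}+o(1).\tag{C.2}$$

**Lemma C.2.** *There is $k_0>0$, depending only on the laws of $A$ and $P$, with the following property. If $r\in(a,b)$ and $\limsup X_n/n\le r$ almost surely, then*
$$W^\alpha_Q(K)/K\ge\bar p(\alpha_Q(r))+k_0\,\mathbb E\,\nu_K[q(1-q)]-o(1).$$

*Proof.* As a function of $p$, $\varphi_r$ has second derivative $-S'(s_Q-q)/p'(q)$. This is at most a negative constant that does not depend on $r$. So $\varphi_r$ exceeds its chord over $[p(0),p(1)]$ by at least $k_0q(1-q)$, for a suitable $k_0>0$.

The chord vanishes at $\bar p(\alpha_Q(r))$, by the definition of $\alpha_Q(r)$. Its slope is $-\sigma$ with $0<\sigma\le1$, because $\varphi_r(0)>\varphi_r(1)$ and $S-r\ge-1$. Thus
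$$\varphi_r(q)\ge-\sigma\big(p(q)-\bar p(\alpha_Q(r))\big)+k_0q(1-q).$$
By (C.2), $\limsup_K\nu_K\varphi_r\le0$ almost surely. As $\varphi_r$ is bounded, also $\limsup_K\mathbb E\,\nu_K\varphi_r\le0$. Apply $\mathbb E\,\nu_K$ to the display and divide by $\sigma$. $\square$

**Proof of Theorem 4.** Consider first a worker whose employers all have prior $\pi$. With probability tending to one, he has at least $\lfloor\eta p(0)K/2\rfloor$ reviews after $K$ periods. He spends at least one period at each earlier review count. Lemma C.1 therefore gives
$$\liminf_K\ \mathbb E\,\nu_K[q(1-q)]\ge\frac{\eta p(0)}2\,\pi(1-\pi)\frac{(b-a)^2}{\lambda^2}.$$
Set $u_0=k_0\eta p(0)(b-a)^2/(2\lambda^2)$. By Theorem 1(i) and Lemma C.2, the lower limit of his expected hiring rate is at least
$$\bar p\big(\alpha_Q(c^+(\pi))\big)+u(\pi).\tag{C.3}$$

*(i)* For a majority worker, (C.3) equals $\bar p(\alpha_Q(r_N))+u(q_0)$. For a minority worker, $m_Q(\alpha)\le r_N<r_D$, so $q_n^D\to0$ by Theorem 3(iii). Since $\bar p$ is 1-Lipschitz,
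$$\limsup_K W_Q^\alpha(K)/K\le\bar p(\alpha)\le\bar p(\alpha_Q(r_N))+u(q_0)/2 .$$
Subtracting gives the claim.

*(ii)* The bound for all $\alpha$ follows from (B.11) and Lemma C.2 with $r=r_D$. The bound for $\alpha=1$ is (C.3) with $\pi=\beta q_0$.

At $\alpha=\alpha^*$, Theorem 3(iii) gives $q_n^N\to1$ and $X_n/n\to r_D$. By (C.2), $\nu_K\varphi_{r_D}\to0$. Since $(1-\alpha^*)\varphi_{r_D}(1)+\alpha^*\varphi_{r_D}(0)=0$, the time average of $\varphi_{r_D}(0)-\varphi_{r_D}(q^D)$ tends to zero. Under (M), $\varphi_{r_D}$ is continuous and strictly decreasing, so the time average of $q^D$ tends to zero as well. Hence $\nu_Kp\to\bar p(\alpha^*)$ almost surely, and bounded convergence completes the proof. $\square$

## D Auxiliary lemma

Let $X_n$ be a chain that steps up by one with probability $V_n(X_n)$ and otherwise stays in place. Let $Y_n=X_n-\sum_{t<n}V_t(X_t)$. The strong law for martingales with bounded increments gives
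$$\max_{t\le n}|Y_t|=o(n)\quad\text{almost surely}.\tag{D.1}$$

**Lemma D.1.** *Let $0<r<r'$. Suppose that, for all large $n$, $V_n(x)\le r$ whenever $rn\le x\le r'n$. Then almost surely $\limsup X_n/n\le r$ or $\liminf X_n/n\ge r'$.*

*In particular, if eventually $V_n(x)\le r$ for all $x\ge rn$, then $\limsup X_n/n\le r$. Symmetrically, if $r<1$ and eventually $V_n(x)\ge r$ for all $x\le rn$, then $\liminf X_n/n\ge r$.*

*Proof.* Fix a path satisfying (D.1). We claim that if $s\in[r,r')$ and $X_n<sn$ infinitely often, then $\limsup X_n/n\le s$. Otherwise there are $s'\in(s,r')$ and arbitrarily late times $t<n$ such that $X_t<st$, $X_n>s'n$, and $sj\le X_j\le s'j$ for $t<j<n$. Then
$$X_n\le st+1+r(n-t-1)+o(n)\le sn+o(n),$$
a contradiction.

Now suppose $\liminf X_n/n<r'$. The claim shows that $X_n\le r'n$ eventually. If $X_n<rn$ infinitely often, apply the claim with $s=r$. Otherwise $V_n(X_n)\le r$ eventually, and (D.1) gives $\limsup X_n/n\le r$. For the last two statements, take $r'>1$ and apply the result to $X_n$ and to $n-X_n$. $\square$

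## E Extensions: Employers who know about one another

Call an employer *aware* if she knows $\alpha$ and the rule used by the other type, and so applies her prior to the true likelihoods of $X_n$. As in Appendix A.2, beliefs are uniquely defined by induction on $n$.

**Proposition E.1.** *Consider an inverted market.*

*(i) Suppose that only $N$ employers are aware, $R>\Lambda$, and $\alpha<p(0)(r_D-r_N)$. Then $q_n^D\to0$ almost surely for both skill levels.*

*(ii) Suppose that both types are aware. Then $0\le\Delta_n\le(R-1)/4$. With $Q$ drawn from the prior $q_0$, for every $\alpha$ and $n\ge1$,*
$$\frac1n\sum_{t<n}\mathbb E\Delta_t\ge\frac{R-1}{R^2}\cdot\frac{q_0(1-q_0)(b-a)}\lambda .$$

*Proof.* In both cases $q_n^N$ satisfies (1) with the true laws and $\pi=q_0$. Also $V_H\ge V_L$ in each state, because the weights in (2) do not depend on $Q$. The induction of Lemma B.1 with exponent $1$ then shows that $X_n$ is stochastically larger under $H$.

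*(i)* By (B.9), the proof of Lemma B.2 applies with $c^+$ replaced by $r_N+\alpha/p(0)$. Hence $\limsup X_n/n<r_D$ almost surely. The belief function of $D$ employers is unchanged, so Theorem 1(ii) gives $q_n^D\to0$.

*(ii)* Writing $q=q_n^N$, we have $q_n^D=q/(q+R(1-q))$. Therefore
$$(1-1/R)\,q(1-q)\le\Delta_n\le(R-1)\,q(1-q).$$
Moreover, $V_H\le a+\lambda R(1-q)$ and $V_L\ge b-\lambda q$. So (C.1) holds with $\lambda R$ in place of $\lambda$, which gives the lower bound. $\square$

Thus discrimination in an inverted market is permanent for every bias, even when all employers understand one another. In part (ii), $\Delta_n$ measures the disagreement between the two types about a minority worker, and mutual awareness keeps it proportional to the bias.
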